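# Short proofs of the classification and global stability theorems for smoothed neural networks for NCPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alcantara and Chen generate smoothing functions for nonlinear complementarity problems (NCPs) from the equation $\theta'=\bar f(\theta)(1-\theta)^k$, where $\bar f>0$ on $[0,1]$ and $k\ge1$, and classify them according to $k$. We prove their classification theorem with one change of variable and one application of l'Hôpital's rule. The argument treats all $k\geq 1$ together and needs only continuity of $\bar f$. We also give a short self-contained proof that their first neural network is globally asymptotically stable for $C^1$ mappings that are both $P_0$ and $R_0$. Their two stability theorems for the second network fail as stated. We give counterexamples, and recover the conclusions by adding the hypothesis that the Jacobian of the mapping at the equilibrium is a $P$-matrix.

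*MSC:* 37N40, 65K15, 90C33

*Keywords:* Complementarity problem; Smoothing function; Neural network; Stability

## 1. Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem asks for a point $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad \langle x,F(x)\rangle=0.$$
Equivalently, $\min\{x_i,F_i(x)\}=0$ for every $i$. Smoothing methods replace this system by differentiable ones; see [1] for background.

Haddou and Maheux [2] built such systems from an increasing function $\theta$ subject to a growth condition $(H_a)$, where $0<a<1$. Osmani et al. [3] developed a Newton method in this framework. For smooth concave $\theta$, Daniilidis et al. [4, Theorem 3.1] showed that $(H_a)$ holds for some $a$ exactly when $1-\theta$ satisfies a Łojasiewicz inequality at infinity. That statement does not identify the admissible values of $a$.

Alcantara and Chen [5] distinguished the functions that satisfy $(H_a)$ for every $a$ from those that satisfy it only for some $a$. They generated both kinds from a differential equation and used them in two neural networks. Their classification theorem [5, Theorem 3.1] underlies this construction, and we regard it as their main theorem. The only proof we know is the original one. It first studies the long-time behavior of $\theta$. It then computes the limit of $(1-\theta(t))/(1-\theta(at))$, separately for $k=1$ and $k>1$. Finally, it finds the sign of the derivative of an auxiliary function in three cases.

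In this paper, we replace these steps by one observation: condition $(H_a)$ compares the times at which $1-\theta$ reaches the levels $2u$ and $u$. These times are explicit integrals, and their ratio tends to $2^{1-k}$. The tools are classical. Decay rates for scalar differential equations are commonly expressed through this integral, as in [6], and the limit is an elementary case of Karamata's theorem [7, Chapter 1]. Our contribution is to apply them directly to $(H_a)$.

We also treat the other four theorems of [5]. Theorems 4.1 and 4.2 there concern the first network, and we prove both in full without determinants, the theory of $P_0$-equations, or the Barbashin–Krasovskii theorem. Theorems 4.3 and 4.4 there concern the second network and are false as stated. We prove a common corrected version under an additional $P$-matrix hypothesis.

Section 2 contains the definitions. The classification theorem is proved in Section 3, the networks are studied in Section 4, and Section 5 concludes.

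Throughout, $\|\cdot\|$ is the Euclidean norm and $\nabla F$ is the transposed Jacobian of $F$. A point $x$ is *feasible* if $x\ge0$ and $F(x)\ge0$. The solution set of the NCP is $\mathrm{SOL}(F)$.

## 2. Smoothing framework for NCP

We begin with the classes of functions from [2,5].

**Definition 2.1.** Let $\theta$ be a strictly increasing $C^1$ function on $[0,\infty)$ with $\theta(0)=0$ and $\theta(t)\to1$ as $t\to\infty$. For $a\in(0,1)$, condition $(H_a)$ requires that
$$\tfrac12+\tfrac12\theta(at)\le\theta(t) \tag{2.1}$$
for all sufficiently large $t$. We write $\theta\in\mathscr F$ if $(H_a)$ holds for some $a\in(0,1)$, and $\theta\in\mathscr F_1$ if it holds for all $a\in(0,1)$. We put $\mathscr F_2=\mathscr F\setminus\mathscr F_1$.

The classification theorem uses only this definition. The rest of this section is needed for the networks.

**Definition 2.2.** A mapping $F:\mathbb R^n\to\mathbb R^n$ is

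(i) a *$P_0$-function* if, whenever $x\ne y$, some index $i$ satisfies $x_i\ne y_i$ and $(x_i-y_i)(F_i(x)-F_i(y))\ge0$;

(ii) a *$P$-function* if the same holds with strict inequality;

(iii) an *$R_0$-function* [8] if, for every sequence with $\|x^m\|\to\infty$ and
$$\liminf_{m\to\infty}\frac{\min_i x_i^m}{\|x^m\|}\ge0,\qquad \liminf_{m\to\infty}\frac{\min_i F_i(x^m)}{\|x^m\|}\ge0,$$
some index $j$ satisfies $x_j^m\to\infty$ and $F_j(x^m)\to\infty$.

**Assumption 1.** The mapping $F$ is $C^1$. The function $\theta:\mathbb R\to(-\infty,1)$ is a $C^1$ bijection with $\theta(0)=0$ and $\theta'>0$.

This is the setting of [5, Section 4]. The condition $\theta'>0$ is explicit in Theorem 4.1 there and tacit in Theorem 4.2. It makes $\theta^{-1}$, and hence the functions below, continuously differentiable.

For $r>0$, define $\Phi_r=(\Phi_{r,1},\dots,\Phi_{r,n})^T$ and $\Psi_r$ by
$$\Phi_{r,i}(x)=r\,\theta^{-1}\!\left(\theta\Big(\frac{x_i}{r}\Big)+\theta\Big(\frac{F_i(x)}{r}\Big)-1\right),\qquad \Psi_r(x)=\tfrac12\|\Phi_r(x)\|^2 .$$
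We write $\Phi_0=\lim_{r\searrow0}\Phi_r$ where the limit exists. Following [2], put $\psi_r(t)=1-\theta(t/r)$. This function is positive, has negative derivative, and tends to $0$ at $+\infty$. The definition of $\Phi_r$ becomes
$$\psi_r(\Phi_{r,i}(x))=\psi_r(x_i)+\psi_r(F_i(x)). \tag{2.2}$$

## 3. Classifying smoothing functions

The following is [5, Theorem 3.1], with continuity of $\bar f$ in place of continuous differentiability.

**Theorem 3.1.** *Let $\bar f$ be continuous and positive on $[0,1]$, and let $k\ge1$. Then the problem*
$$\theta'=\bar f(\theta)(1-\theta)^k,\qquad\theta(0)=0 \tag{3.1}$$
*has a unique solution on $[0,\infty)$, and this solution belongs to $\mathscr F$. More precisely:*

(i) *If $k=1$, then $\theta\in\mathscr F_1$.*

(ii) *If $k>1$, then $\theta\in\mathscr F_2$. Condition $(H_a)$ holds for $0<a<2^{1-k}$ and fails for $2^{1-k}<a<1$.*

**Proof.** Put
$$T(u)=\int_u^1\frac{dv}{\bar f(1-v)\,v^k},\qquad 0<u\le1 .$$
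Then $T'<0$ and $T(1)=0$. Since $k\ge1$, we have $T(u)\to\infty$ as $u\searrow0$. Separating variables turns (3.1) into
$$T(1-\theta(t))=t .$$
So no solution reaches $1$ in finite time, and the unique solution is $\theta=1-T^{-1}$. It is $C^1$ and increases strictly to $1$.

Let $u=1-\theta(t)$, with $t$ so large that $u\le\frac12$. Inequality (2.1) says that $1-\theta(at)\ge2u$. Applying the decreasing function $T$ turns this into $at\le T(2u)$. Since $t=T(u)$,
$$\text{(2.1) holds}\iff a\le\frac{T(2u)}{T(u)}. \tag{3.2}$$
As $t\to\infty$ we have $u\searrow0$, and l'Hôpital's rule gives
$$\lim_{u\searrow0}\frac{T(2u)}{T(u)}=\lim_{u\searrow0}\frac{2\,\bar f(1-u)\,u^k}{\bar f(1-2u)\,(2u)^k}=2^{1-k}.$$
Hence $(H_a)$ holds if $a<2^{1-k}$ and fails if $a>2^{1-k}$. This proves both (i) and (ii). □

The theorem says nothing about $a=2^{1-k}$ when $k>1$. Criterion (3.2) shows that both outcomes occur at this value.

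**Example 3.1.** Let $k=2$. By (3.2), condition $(H_{1/2})$ means that $2T(2u)-T(u)\ge0$ for all small $u$.

(a) If $\bar f=1$, then $T(u)=1/u-1$ and $2T(2u)-T(u)=-1$. So $(H_{1/2})$ fails.

(b) If $\bar f(\theta)=1/(2-\theta)$, then $T(u)=1/u-1-\log u$ and $2T(2u)-T(u)=-1-\log(4u)\to\infty$. So $(H_{1/2})$ holds.

**Remark 3.1.** Every solution of (3.1) extends to a function on $\mathbb R$ as in Assumption 1. For instance, one may set $\theta(t)=\bar f(0)t$ for $t<0$, as in [5].

## 4. Stability of the smoothed neural networks

Assumption 1 is in force throughout this section, and $\rho>0$ is fixed.

### 4.1. The network with fixed smoothing parameter

For fixed $r>0$, the first network of [5] is
$$\frac{dx}{dt}=-\rho\nabla\Psi_r(x)=-\rho\nabla\Phi_r(x)\Phi_r(x),\qquad x(0)=x^0. \tag{NN1}$$
The next result contains [5, Theorem 4.1]. One inequality gives both of its assertions.

**Theorem 4.1.** *Suppose Assumption 1 holds, $F$ is a $P_0$-function, and $r>0$. Then $\Phi_r$ is injective, and $\nabla\Phi_r(x)$ is nonsingular for every $x$.*

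**Proof.** Given $y\ne x$, choose $i$ as in Definition 2.2(i). Between $x$ and $y$, the two terms on the right of (2.2) do not change in opposite directions. Therefore
$$|\psi_r(\Phi_{r,i}(y))-\psi_r(\Phi_{r,i}(x))|\ \ge\ |\psi_r(y_i)-\psi_r(x_i)|\ >\ 0, \tag{4.1}$$
so $\Phi_r$ is injective.

Now let $v\ne0$ and take $y=x+\varepsilon v$. Along some sequence $\varepsilon\searrow0$, the index $i$ is constant, and $v_i\neq0$. Dividing (4.1) by $\varepsilon$ and passing to the limit gives
$$\big|\psi_r'(\Phi_{r,i}(x))\,(\nabla\Phi_r(x)^Tv)_i\big|\ge|\psi_r'(x_i)\,v_i|>0 .$$
Thus $\nabla\Phi_r(x)^Tv\ne0$. □

We now prove [5, Theorem 4.2], together with an explicit estimate.

**Theorem 4.2.** *Suppose Assumption 1 holds, $F$ is both a $P_0$-function and an $R_0$-function, and $r>0$. Then (NN1) has exactly one equilibrium point $x^*$, and it is globally asymptotically stable. Moreover, for each $c>0$ there is $\sigma>0$ such that every trajectory with $\|\Phi_r(x^0)\|\le c$ satisfies*
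$$\|x(t)-x^*\|\le\sigma^{-1}\|\Phi_r(x^0)\|\,e^{-\rho\sigma^2t},\qquad t\ge0. \tag{4.2}$$

**Proof.** On the closed set $L_c=\{x:\|\Phi_r(x)\|\le c\}$, identity (2.2) gives
$$0<\psi_r(c)\le\psi_r(x_i)+\psi_r(F_i(x))\le\psi_r(-c)\qquad\text{for all } i.$$
The upper bound forces $x_i\ge-c$ and $F_i(x)\ge-c$. If $L_c$ contained a sequence with $\|x^m\|\to\infty$, the $R_0$ property would give an index $j$ with $\psi_r(x_j^m)+\psi_r(F_j(x^m))\to0$. This contradicts the lower bound, so $L_c$ is compact.

It follows that $\Psi_r$ has a minimizer $x^*$, which is an equilibrium. By Theorem 4.1, the equilibria are exactly the zeros of $\Phi_r$, and there is at most one.

Let $\sigma>0$ be the minimum over $L_c$ of the least singular value of $\nabla\Phi_r$. Then $\|\nabla\Psi_r\|\ge\sigma\|\Phi_r\|$ on $L_c$. Along a trajectory starting in $L_c$, the function $N(t)=\|\Phi_r(x(t))\|$ is nonincreasing. So the trajectory stays in $L_c$ and exists for all $t\ge0$. While $N>0$,
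$$-N'=\frac{\rho\|\nabla\Psi_r(x)\|^2}{N}\ \ge\ \sigma\|x'\|\ \ge\ \rho\sigma^2N .$$
If $N$ reaches $0$, the trajectory stays at $x^*$ from then on. In either case, integration yields
$$\sigma\|x(s)-x(t)\|\le N(t)\le N(0)e^{-\rho\sigma^2t},\qquad s\ge t\ge0 .$$
Hence $x(s)$ converges to a zero of $\Phi_r$, which must be $x^*$. Letting $s\to\infty$ gives (4.2).

Since $c$ is arbitrary, $x^*$ attracts every trajectory. Since $\Phi_r(x^0)\to0$ as $x^0\to x^*$, estimate (4.2) also gives stability. □

**Remark 4.1.** The injectivity argument is due to Haddou and Maheux [2]. Passing from the $P_0$ property of a mapping to that of its Jacobian goes back to Moré and Rheinboldt [9], and matrix versions of the nonsingularity statement appear in [3, Lemma 3.10] and [4, Lemma 2.4]. The compactness argument condenses the one in [5]. The estimate along trajectories is the classical method of Polyak [10] and Łojasiewicz [11].

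### 4.2. The network with variable smoothing parameter

Fix $\alpha>0$. For $w=(x,r)$, put $\Phi(w)=(\Phi_r(x),\alpha r)$ and $\Psi(w)=\frac12\|\Phi(w)\|^2$. The second network of [5] is
$$\frac{dw}{dt}=-\rho\nabla\Psi(w). \tag{NN2}$$
Since $\Phi$ is defined only for $r\ge0$, we understand "$\Phi$ is $C^1$ near $(x^*,0)$" to mean that it has been extended to a $C^1$ mapping on a neighborhood of that point.

Theorems 4.3 and 4.4 of [5] assume that $\theta$ is generated by (3.1), that $w^*=(x^*,0)$ is an isolated equilibrium with $x^*$ feasible, and that $\Phi$ is $C^1$ near $w^*$. They assert that $w^*$ is exponentially stable and that $x^*\in\mathrm{SOL}(F)$. The first does so for $k>1$, and the second for $k=1$ when $F$ is a $P$-function. In the following examples, with $n=1$ and $\alpha=1$, both conclusions fail.

**Example 4.1** ($k>1$). Let $\theta(t)=t/\sqrt{1+t^2}$ for $t\geq0$. This solves (3.1) with $k=3/2$ and $\bar f(\theta)=(1+\theta)^{3/2}$. Take $F(x)=2-x$ and $x^*=1$. The point $x^*$ is feasible but is not a solution.

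For $t>0$ we have $1-\theta(t)=g(t^{-2})$, where
$$g(z)=1-(1+z)^{-1/2}=\tfrac12z-\tfrac38z^2+\cdots$$
is analytic and has an analytic inverse near $0$. Write $x=1+y$. For small $y$ and small $r>0$, we have $\Phi_r(x)>0$, and (2.2) gives
$$\Phi_r(x)^{-2}=\frac1{r^2}\,g^{-1}\!\left(g\Big(\frac{r^2}{(1+y)^2}\Big)+g\Big(\frac{r^2}{(1-y)^2}\Big)\right).$$
The right side extends analytically across $r=0$, is even in $y$ and in $r$, and equals $2+6y^2+\frac32r^2+O(y^4+r^4)$. So $\Phi$ is analytic near $w^*=(1,0)$, and
$$\Psi=\tfrac14-\tfrac34y^2+\tfrac5{16}r^2+O(y^4+r^4).$$
Thus $w^*$ is a nondegenerate saddle point of $\Psi$. It is an isolated equilibrium of (NN2), and it is unstable.

**Example 4.2** ($k=1$). Let $\theta(t)=1-e^{-t}$ for $t\ge0$, which solves (3.1) with $\bar f=1$. Take the $P$-function $F(x)=1+(x-2)^3$ and $x^*=2$. Again $x^*$ is feasible but is not a solution.

Near $w^*=(2,0)$ and for $r>0$,
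$$\Phi_r(x)=F(x)-r\log\big(1+e^{-(x-F(x))/r}\big).$$
Here $x-F(x)$ is close to $1$, so the last term and all its derivatives vanish faster than any power of $r$ as $r\searrow0$. Setting $\Phi_r=F$ for $r\le0$ therefore gives a smooth extension.

We have $\partial\Psi/\partial r=r(1+o(1))$, so all nearby equilibria lie on the invariant line $r=0$. On this line, $y=x-2$ satisfies $y'=-3\rho y^2(1+y^3)$. Hence $w^*$ is an isolated equilibrium. It is unstable, because trajectories with small $y<0$ move away from it.

The gaps in [5] are as follows. The proof of Theorem 4.3 there reuses the argument for Theorem 4.1 without its $P_0$ hypothesis. The proof of Theorem 4.4 there takes the Jacobian of a $P$-function to be a $P$-matrix, which it need not be.

One additional hypothesis repairs both statements. Recall that a *$P$-matrix* is a square matrix whose principal minors are all positive. We use the standard fact that if $M$ is a $P$-matrix and $v\ne0$, then $v_i(Mv)_i>0$ for some $i$ [12, Section 3.3].

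**Theorem 4.3.** *Suppose Assumption 1 holds and $\theta$ is given on $[0,\infty)$ by Theorem 3.1, with any $k\ge1$. Let $w^*=(x^*,0)$ be an equilibrium of (NN2) such that $x^*$ is feasible and $\Phi$ is $C^1$ near $w^*$. If $\nabla F(x^*)$ is a $P$-matrix, then $w^*$ is locally exponentially stable and $x^*\in\mathrm{SOL}(F)$.*

**Proof.** There are constants $c_1,c_2>0$ such that
$$c_1(1-\theta)^k\le\theta'\le c_2(1-\theta)^k\qquad\text{wherever }\theta\ge-1 .$$
This follows from (3.1) on $[0,\infty)$ and from compactness on $\theta^{-1}([-1,0])$.

Let $v\ne0$ and $z=\nabla F(x^*)^Tv$, and choose $i$ with $v_iz_i>0$. By feasibility, $p=\psi_r(x_i^*)$ and $q=\psi_r(F_i(x^*))$ lie in $(0,1]$. Hence $\psi_r(\Phi_{r,i}(x^*))=p+q\le2$. Differentiating (2.2) in the direction $v$ gives
$$\big|(\nabla\Phi_r(x^*)^Tv)_i\big|\ \ge\ \frac{c_1\big(p^k|v_i|+q^k|z_i|\big)}{c_2(p+q)^k}\ \ge\ \frac{c_1}{2^kc_2}\min\{|v_i|,|z_i|\}.$$
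The last bound is positive and independent of $r$. Letting $r\searrow0$ shows that $\nabla\Phi_0(x^*)$ is nonsingular.

The matrix $J=\nabla\Phi(w^*)$ is block triangular with diagonal blocks $\nabla\Phi_0(x^*)$ and $\alpha$, so it too is nonsingular. From $J\Phi(w^*)=0$ we get $\Phi(w^*)=0$, and therefore
$$\nabla\Psi(w)=JJ^T(w-w^*)+o(\|w-w^*\|).$$
Thus, for some $\lambda>0$, we have $\langle w-w^*,\nabla\Psi(w)\rangle\ge\lambda\|w-w^*\|^2$ on a ball about $w^*$. Trajectories starting in this ball satisfy $\|w(t)-w^*\|\le e^{-\rho\lambda t}\|w(0)-w^*\|$.

Finally, we argue as in [2]. Suppose $\mu=\min\{x_j^*,F_j(x^*)\}>0$ for some $j$. By Theorem 3.1, some $(H_a)$ holds, so for small $r>0$,
$$\psi_r(\Phi_{r,j}(x^*))\le2\psi_r(\mu)\le\psi_r(a\mu).$$
Then $\Phi_{r,j}(x^*)\ge a\mu$, contradicting $\Phi_0(x^*)=0$. Hence $x^*\in\mathrm{SOL}(F)$. □

## 5. Conclusions

In terms of the inverse function $T$ of $1-\theta$, condition $(H_a)$ is the inequality $a\le T(2u)/T(u)$ for small $u$. For functions generated by (3.1), the full classification theorem of Alcantara and Chen then follows from one limit.

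Under Assumption 1, identity (2.2) gives a direct proof that the first network is globally asymptotically stable when $F$ is both $P_0$ and $R_0$. The two published theorems on the second network need a further hypothesis. Requiring $\nabla F(x^*)$ to be a $P$-matrix suffices for every $k\ge1$, though we do not claim that it is necessary.

## References

[1] F. Facchinei, J.-S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, New York, 2003.

[2] M. Haddou, P. Maheux, Smoothing methods for nonlinear complementarity problems, J. Optim. Theory Appl. 160 (2014) 711–729; arXiv:1006.2030.

[3] E.H. Osmani, M. Haddou, L. Abdallah, N. Bensalem, A new smoothing method for nonlinear complementarity problems involving $P_0$-function, arXiv:2202.10234.

[4] A. Daniilidis, M. Haddou, T.M. Lê, O. Ley, P.H. Tran, Solving nonlinear absolute value equations, arXiv:2402.16439.

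[5] J.H. Alcantara, J.-S. Chen, A new class of neural networks for NCPs using smooth perturbations of the natural residual function, J. Comput. Appl. Math. 407 (2022) 114092.

[6] J.A.D. Appleby, D.D. Patterson, Classification of convergence rates of solutions of perturbed ordinary differential equations with regularly varying nonlinearity, Electron. J. Qual. Theory Differ. Equ., Proc. 10th Coll. QTDE (2016), No. 3, 1–38.

[7] N.H. Bingham, C.M. Goldie, J.L. Teugels, Regular Variation, Cambridge University Press, Cambridge, 1987.

[8] B. Chen, P.T. Harker, Smooth approximations to nonlinear complementarity problems, SIAM J. Optim. 7 (1997) 403–420.

[9] J.J. Moré, W.C. Rheinboldt, On $P$- and $S$-functions and related classes of $n$-dimensional nonlinear mappings, Linear Algebra Appl. 6 (1973) 45–68.

[10] B.T. Polyak, Gradient methods for the minimisation of functionals, USSR Comput. Math. Math. Phys. 3 (1963) 864–878.

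[11] S. Łojasiewicz, Sur les trajectoires du gradient d'une fonction analytique, in: Seminari di Geometria 1982–1983, Università di Bologna, 1984, pp. 115–117.

[12] R.W. Cottle, J.-S. Pang, R.E. Stone, The Linear Complementarity Problem, Academic Press, Boston, 1992.
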